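# A short proof that maximality and E-admissibility agree in multi-label ranking with interval probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-label ranking under the rank loss when the labels are independent and each marginal probability is only known to lie in an interval. The main theorem of Carranza Alarcón and Nguyen states that the maximal rankings are then exactly the E-admissible ones. We prove it from the definitions, using one identity, one swap and a running minimum. The proof also identifies both sets with the linear extensions of the interval order, and it needs less than independence. It avoids the description by rank intervals used in the original argument. That description is false in general, and we determine when it holds.

## 1. Introduction

In a multi-label problem, several labels may be relevant to the same instance, and the learner is often asked to order them by relevance. The rank loss charges one unit each time an irrelevant label precedes a relevant one. When the distribution of the labels is known, sorting them by their marginal probabilities is optimal [1].

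When only a set of distributions is known, a skeptical learner returns a set of rankings. Two standard rules are E-admissibility and maximality, and the first always selects a subset of what the second selects [2]. Destercke [3] showed that comparing the intervals of the marginal probabilities gives an outer approximation of the maximal rankings. For independent labels with interval marginals, Carranza Alarcón and Destercke [4] showed that the two rules agree under the Hamming loss. Carranza Alarcón and Nguyen [5, Prop. 5] stated the same equality for the rank loss. This is the theorem we prove.

Their argument, the only one we know in print, passes through five intermediate statements. It computes the expected difference of losses twice: by marginalising over labelings, and by comparing a ranking with its reversal as in [6]. It then obtains an interval of ranks for each label from two theorems of Patil and Taillie [7]. Finally, it compares both decision rules with the set of rankings that respect these rank intervals. One of these comparisons, [5, Prop. 4], is false as stated (see Example 2), so the argument has a gap.

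The proof given here uses no rank intervals, no reversal and no outside result. It rests on the observation that, up to a constant, *each pair of labels costs the marginal probability of its later member*. Summed by position, this tells us which swaps improve a ranking. Summed by pair, it tells us which rankings are optimal. These two readings suffice to turn a maximal ranking into a distribution for which it is optimal.

The ingredients have precedents, and our contribution is the short route through them. The identity is the rank-sum form of the Mann–Whitney statistic [8], and linearity in the marginals appears in [5, 6]. The swap is the usual interchange argument; it is also used in [5], and here it reproves the inclusion of [3]. The running minimum is a closed form of the truncation in [5, Algorithm 2]. Rising [9, Lemma 3.2], crediting Trotter, records that a linear extension of an interval order can be realised by points of the intervals, in a setting with nondegenerate intervals and distinct endpoints. In that setting one could also assemble the theorem from four results, taken from [1, 2, 3, 9]. The few lines below replace all four, and ties need no separate treatment.

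Section 2 fixes the notation. Section 3 states the identity, the theorem and the consequences for rank intervals. The proofs are in Appendix A, whose first two items form the entire proof of the theorem.

## 2. Preliminaries

We use the setting of [5]. The query instance is fixed and omitted from the notation.

### 2.1. Rankings and their loss

The labels are the elements of $[m]=\{1,\dots,m\}$. A labeling is a vector $y\in\{0,1\}^m$, where $y_i=1$ means that label $i$ is relevant. A ranking is a permutation $\sigma=(\sigma(1),\dots,\sigma(m))$, where $\sigma(a)$ is the label in position $a$. Its rank loss is

$$
\ell(\sigma,y)=\sum_{a<b}\mathbf 1\big(y_{\sigma(a)}=0,\ y_{\sigma(b)}=1\big).
$$

For a distribution $P$ on $\{0,1\}^m$, we write $p_i=P(Y_i=1)$ for the marginals and $R_P(\sigma)=\mathbb E_P\,\ell(\sigma,Y)$ for the risk.

### 2.2. Skeptical decisions with sets of distributions

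Let $\mathcal P$ be a nonempty set of distributions on $\{0,1\}^m$.

**Definition 1.** A ranking is *E-admissible* if it is a minimiser of $R_P$ for some $P\in\mathcal P$. The set of these rankings is $E(\mathcal P)$.

**Definition 2.** A ranking $\tau$ *dominates* $\sigma$ if $\inf_{P\in\mathcal P}\big(R_P(\sigma)-R_P(\tau)\big)>0$. A ranking is *maximal* if no ranking dominates it. The set of these rankings is $M(\mathcal P)$.

Let $\underline p_i$ and $\overline p_i$ be the infimum and supremum of $p_i$ over $\mathcal P$. We say that $i$ is *above* $j$, written $i\rhd j$, if $\underline p_i>\overline p_j$. This irreflexive and transitive relation is the *interval order*. Its *linear extensions* are the rankings that put $i$ before $j$ whenever $i\rhd j$. They form the set

$$
L(\mathcal P)=\big\{\sigma \;:\; \underline p_{\sigma(b)}\le \overline p_{\sigma(a)}\ \text{ for all } a<b\big\}. \tag{1}
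$$

## 3. Skeptical inference under the rank loss

### 3.1. General case

We begin with an expression for the risk that holds for every distribution.

**Lemma 1.** *For every $P$ there is a constant $c_P$ such that, for every ranking $\sigma$,*

$$
R_P(\sigma)+c_P\;=\;\sum_{a<b}p_{\sigma(b)}\;=\;\sum_{b=1}^m (b-1)\,p_{\sigma(b)}. \tag{2}
$$

Although we shall not need them, both dominance criteria of [5] follow by subtraction. Let $I$ be the set of pairs $(i,j)$ such that $i$ precedes $j$ in $\tau$ and follows it in $\sigma$. The two sums in (2) give

$$
R_P(\sigma)-R_P(\tau)=\sum_{(i,j)\in I}(p_i-p_j)=\sum_{i=1}^m\big(\sigma^{-1}(i)-\tau^{-1}(i)\big)\,p_i .
$$

Taking the infimum of the first expression gives [5, Prop. 1]. Minimising the second term by term over a product of intervals gives [5, Lemma 2].

### 3.2. The case of interval marginals

The model of [5] starts from intervals $[\underline p_i,\overline p_i]\subseteq[0,1]$. It consists of all distributions under which the labels are independent and have their marginals in these intervals. We use only the following property of this model:

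$$
\text{every } q\in\prod_{i=1}^m[\underline p_i,\overline p_i]\ \text{ is the vector of marginals of some } Q\in\mathcal P. \tag{3}
$$

It holds because $Q$ can be the product of the Bernoulli distributions with parameters $q_i$. It also holds for the convex hull of the model, and for the set of all joint distributions with marginals in the given intervals.

**Theorem 1.** *If $\mathcal P$ satisfies (3), in particular if it is the model of independent labels with interval marginals, then*

$$
E(\mathcal P)=M(\mathcal P)=L(\mathcal P).
$$

The proof gives a certificate for every ranking. If the ranking violates an inequality in (1), swapping the two offending labels produces a ranking that dominates it. Otherwise, the running minimum of the upper probabilities along the ranking gives marginals for which it is optimal.

**Example 1.** Take four independent labels with the following intervals.

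| label $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\underline p_i$ | 0.6 | 0.2 | 0.3 | 0.3 |
| $\overline p_i$ | 0.8 | 0.4 | 0.7 | 0.7 |

The only relation is $1\rhd2$, so both rules return the twelve rankings that put 1 before 2. Along $(3,1,2,4)$ the upper probabilities are $0.7,\,0.8,\,0.4,\,0.7$. Their running minimum gives the marginals $q_3=q_1=0.7$ and $q_2=q_4=0.4$, for which this ranking is optimal. It dominates $(3,2,1,4)$, since the difference of risks is $p_1-p_2\ge0.2$.

### 3.3. Rank intervals

This subsection is not needed for Theorem 1. It accounts for the two statements of [5] about ranks. Put

$$
A_i=\{j: j\rhd i\},\qquad B_i=\{j: i\rhd j\}.
$$

The first statement, [5, Prop. 3], now reduces to a standard fact about linear extensions [7, 9], whose proof we include.

**Proposition 2.** *Under (3), the positions taken by label $i$ in E-admissible rankings are exactly the integers from $1+|A_i|$ to $m-|B_i|$.*

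The second statement, [5, Prop. 4], identifies $E(\mathcal P)$ with

$$
C(\mathcal P)=\big\{\sigma \;:\; 1+|A_i|\le\sigma^{-1}(i)\le m-|B_i|\ \text{ for all } i\big\},
$$

whose members are called linear extensions there. If that term has its usual meaning (1), the statement is part of Theorem 1. For the set $C(\mathcal P)$ as defined, it fails.

**Example 2.** In Example 1, the rank intervals of labels $1,2,3,4$ are $[1,3]$, $[2,4]$, $[1,4]$ and $[1,4]$. The ranking $(3,2,1,4)$ respects all of them. Yet it is dominated, so it is not E-admissible.

Rising [9, §5.2] observed the same phenomenon for confidence intervals, with five items. The next proposition shows that the pattern in Example 2 is the only obstruction.

**Proposition 3.** *Under (3), $E(\mathcal P)\subseteq C(\mathcal P)$. The inclusion is strict if and only if there are labels $i\rhd j$ and two further labels, each incomparable with both $i$ and $j$.*

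## Appendix A. Proofs

**Proof of Lemma 1.** Each unordered pair of labels occupies exactly one pair of positions $a<b$, so

$$
\ell(\sigma,y)=\sum_{a<b}\big(1-y_{\sigma(a)}\big)\,y_{\sigma(b)}=\sum_{a<b}y_{\sigma(b)}-\sum_{i<j}y_iy_j .
$$

The last sum does not depend on $\sigma$. Take expectations, and note that each $b$ has $b-1$ positions before it. ∎

**Proof of Theorem 1.** We show $E\subseteq M\subseteq L\subseteq E$.

*$E\subseteq M$.* If $\sigma$ minimises $R_P$ for some $P\in\mathcal P$, then $R_P(\sigma)-R_P(\tau)\le0$ for every $\tau$. So no $\tau$ dominates $\sigma$.

*$M\subseteq L$.* Let $\sigma$ be maximal, let $a<b$, and let $\tau$ be $\sigma$ with the labels in positions $a$ and $b$ swapped. By the second sum in (2), every $P\in\mathcal P$ satisfies

$$
R_P(\sigma)-R_P(\tau)=(b-a)\big(p_{\sigma(b)}-p_{\sigma(a)}\big)\ge(b-a)\big(\underline p_{\sigma(b)}-\overline p_{\sigma(a)}\big).
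$$

Since $\tau$ does not dominate $\sigma$, we get $\underline p_{\sigma(b)}\le\overline p_{\sigma(a)}$.

*$L\subseteq E$.* Let $\sigma\in L$ and put

$$
q_{\sigma(b)}=\min_{a\le b}\ \overline p_{\sigma(a)} .
$$

By (1), $\underline p_{\sigma(b)}\le q_{\sigma(b)}\le\overline p_{\sigma(b)}$, so by (3) some $Q\in\mathcal P$ has marginals $q$. In the first sum of (2), taken for $Q$, any ranking pays either $q_i$ or $q_j$ for the pair $\{i,j\}$. Since $q$ is nonincreasing along $\sigma$, the ranking $\sigma$ pays the smaller amount for every pair. Hence $\sigma$ minimises $R_Q$. ∎

**Proof of Proposition 2.** By Theorem 1, we may work with $L$. A linear extension puts $A_i$ before $i$ and $B_i$ after $i$, which gives the bounds.

Conversely, list the labels other than $i$ in three blocks: $A_i$, then the labels incomparable with $i$, then $B_i$. Sort each block by nonincreasing lower probability, which respects $\rhd$ within the block. By transitivity, the first block is closed upwards and the last is closed downwards, so the whole list respects $\rhd$. Inserting $i$ anywhere after $A_i$ and before $B_i$ gives a linear extension, and these insertions realise all the stated positions. ∎

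**Proof of Proposition 3.** The inclusion follows from Proposition 2, and $E=L$ by Theorem 1. For $i\rhd j$, put $N_{ij}=[m]\setminus(A_j\cup B_i)$. We have $A_i\cup\{i\}\subseteq A_j$ and $B_j\cup\{j\}\subseteq B_i$. Thus $N_{ij}$ is exactly the set of further labels incomparable with both $i$ and $j$.

Suppose that $\sigma\in C\setminus L$. Then $\sigma$ puts $j$ before $i$ for some $i\rhd j$, and

$$
1+|A_j|\le\sigma^{-1}(j)<\sigma^{-1}(i)\le m-|B_i| .
$$

Hence $|A_j|+|B_i|\le m-2$, so $|N_{ij}|\ge2$.

Conversely, suppose that $i\rhd j$ and $|N_{ij}|\ge2$. If $i\rhd h\rhd j$, then $A_h\subsetneq A_j$ and so $N_{ih}\supseteq N_{ij}$. After finitely many replacements of $j$ by such an $h$, we may assume that $A_j\cap B_i=\emptyset$. Then $A_j\setminus\{i\}$ is closed upwards and $B_i\setminus\{j\}$ is closed downwards.

List the blocks $A_j\setminus\{i\}$, $N_{ij}$ and $B_i\setminus\{j\}$ in this order, each sorted by nonincreasing lower probability. Insert the consecutive pair $i,j$ just after the first label of $N_{ij}$. The result lies in $L\subseteq C$, with $i$ in position $|A_j|+1$ and $j$ in position $|A_j|+2$.

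Now swap $i$ and $j$. Label $j$ moves one place earlier, to $1+|A_j|$, which is its lower rank bound. Label $i$ moves one place later, to $|A_j|+2$, which is at most $|A_j|+|N_{ij}|=m-|B_i|$. No other label moves, so the new ranking is in $C$. It puts $j$ before $i$, so it is not in $L$. ∎
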